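# TIDE: The Minimax Value of Budget Pacing for RL Post-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rollout schedulers for group-relative reinforcement learning decide which prompts to train on, and some also decide how much to spend in each round. We determine how much the second decision is worth for the accuracy of the trained policy. We consider on-policy GRPO on $M$ prompts with a smooth, possibly nonconvex policy under which the prompts can be improved jointly with margin $\gamma$. If total round capacity is at most $\kappa$ times the budget, the minimax number of responses needed to reach a fixed target accuracy is
$$
\widetilde\Theta\left(\frac{M}{\gamma}+\frac{M}{\kappa\gamma^2}+\frac1{\gamma^4}\right).
$$
Uniform and preset spending schedules have $\kappa=1$. On large pools, adaptive pacing beats all of them by a factor equal to the square root of the training horizon, up to logarithms, however they allocate within rounds. The rate is attained by TIDE, a scheduler that observes only rewards, keeps the group size and learning rate constant, and trains on every response. It brings every prompt to the target accuracy. The lower bounds hold even for schedulers that observe parameters and gradients.

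**Keywords:** Reinforcement Learning, LLM Post-training, Budget Pacing, Rollout Complexity, Minimax Bounds

## 1. Introduction

Generating responses is a major cost of reinforcement learning with verifiable rewards. GRPO (Shao et al. 2024) learns from a group of responses only when the group contains both a success and a failure. Allocation methods therefore steer each round's responses toward prompts that are likely to be informative (Li et al. 2025, Nguyen et al. 2026, Kim et al. 2026). Zong et al. (2026) added a second decision, the size of each round. Their scheduler CERO outperforms its own uniform-spending and preset-spending variants in experiments.

Their theory does not explain this gain. It concerns a surrogate utility along a path of rates that does not react to the schedule, and its fixed-rate optimum can be attained by spreading the budget evenly over the rounds. This leaves the following question.

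> *How many rollouts can adaptive pacing save when the goal is the accuracy of the policy that is actually trained?*

Two effects make the question difficult. Prompts share parameters, so training on one can suppress another, and a prompt that stops producing correct responses can no longer correct the policy. The scheduler must therefore keep inspecting the pool. But inspection also moves the policy, since every response is trained on. Round size resolves this conflict: a large round inspects the whole pool at the price of a single update.

We obtain three results.

- **A guarantee for the trained policy.** TIDE solves every prompt in $K=\widetilde O(\gamma^{-2})$ rounds. Only $\widetilde O(\sqrt K)$ of them sweep the pool, and the total cost is $\widetilde O(M/\gamma+\gamma^{-4})$ responses.
- **A separation from every preset schedule.** Any spending schedule fixed in advance needs $\widetilde\Omega(M/\gamma^2)$ responses, even with adaptive prompt selection, adaptive group sizes, and a tuned learning-rate schedule.
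- **The full trade-off.** TIDE is simultaneously optimal in horizon, total capacity, and budget, up to logarithms. Filtering groups, down-weighting them, or reducing the learning rate online cannot improve its budget.

**Relation to prior work.** The analysis connects rollout allocation, the theory of learning from binary rewards, and minimization of a maximal loss. Appendix A compares the results and identifies the ideas we borrow.

## 2. Finite-Horizon Rollout Optimization

### 2.1 Problem Formulation

An instance consists of prompts $x_1,\ldots,x_M$ with $M\ge2$, a binary reward $r$, a differentiable policy $\pi_\theta$ with positive probabilities on finite response sets, and an initial parameter $\theta_0$. The dimension of $\theta$ is arbitrary. Let $p_i(\theta)$ be the success probability on $x_i$, and let $J(\theta)=M^{-1}\sum_ip_i(\theta)$ be the average accuracy.

A group consists of $G\ge2$ independent responses to one prompt. If $S$ of them are correct, a response with reward $r$ has advantage $A=(Gr-S)/\sqrt{S(G-S)}$, with $A=0$ when $S\in\{0,G\}$. Round $k$ generates $n_k>0$ responses from $\pi_{\theta_k}$ and takes one on-policy GRPO step:
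$$
\theta_{k+1}=\theta_k+\eta_kh_k,\qquad
h_k=\frac1{n_k}\sum_{(x,y)\text{ in round }k}A\,\nabla\log\pi_{\theta_k}(y\mid x).
\tag{1}
$$

A *method* fixes in advance a horizon $K$, a budget $B$, capacities $C_k$, and learning rates $\eta_k\in(0,1]$. Its scheduler chooses the prompts and group sizes before each round, subject to
$$
n_k\le C_k\quad(0\le k<K),\qquad \sum_kn_k\le B.
$$
The scheduler may randomize, give one prompt several groups, or stop early. It observes the parameters and all past responses, together with their rewards, probabilities, and scores. It has no other access to the instance.

We call $\sum_kC_k/B$ the *headroom*. A uniform or preset spending schedule has $n_k=C_k$ and headroom one.

### 2.2 Policy class

The method knows $M$, $\varepsilon\in(0,1/3]$, and $\gamma\in(0,1]$. An instance is *admissible* if it satisfies three conditions.

1. **Regularity.** Every score satisfies $\|\nabla\log\pi_\theta(y\mid x_i)\|\le1$, and every $\nabla p_i$ is 1-Lipschitz.
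2. **Initial coverage.** Every prompt has $p_i(\theta_0)\ge\varepsilon$.
3. **Joint improvability.** At each $\theta$ with $\min_ip_i(\theta)\ge\varepsilon/2$, some unit vector $\nu=\nu(\theta)$ satisfies
$$
\langle\nu,\nabla p_i(\theta)\rangle\ge\gamma\,p_i(\theta)\bigl(1-p_i(\theta)\bigr)\qquad\text{for all }i.
\tag{2}
$$

The first condition fixes the scale of $\theta$, so that $\eta_k\le1$ is the usual inverse-smoothness bound. The third says that, as long as no prompt has been lost, some direction improves every prompt in proportion to its reward variance. Gradients of different prompts may conflict, and no concavity is assumed.

For example, take a log-linear softmax policy with features of norm at most $1/2$. It is regular, and $\nabla p_i$ equals $p_i(1-p_i)$ times the difference between the mean correct and mean incorrect feature. Hence (2) holds whenever a unit vector separates each prompt's correct responses from its incorrect ones with margin $\gamma$.

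The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(M/\gamma)$ and treats $\varepsilon$, $G$, and the failure probability as fixed.

### 2.3 Mean group update

For a fixed group size $G$, define
$$
\widehat\omega(R)=\frac{G-1}{\sqrt{(R+1)(G-1-R)}},\qquad
\omega(p)=\mathbb E\,\widehat\omega(R),\quad R\sim\mathrm{Bin}(G-2,p).
$$
Both take values in $[1,\sqrt G]$, and $\omega$ is a polynomial. The following identity is known; see, for example, He et al. (2026).

**Proposition 1 (Mean group update).** *For a group on $x_i$, the vector $G^{-1}\sum_jA_j\nabla\log\pi_\theta(y_j\mid x_i)$ has norm at most one and mean $g_i(\theta):=\omega(p_i(\theta))\nabla p_i(\theta)$.*

## 3. Reward-Based Potential

Fix a failure probability $\delta\in(0,1/3]$ and a sufficiently large constant $c_G$ depending only on $G$. Set
$$
\beta=\left\lceil\frac{c_G}{\varepsilon}\log\frac{M}{\gamma\varepsilon\delta}\right\rceil,\qquad
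K=\beta^6\lceil1/\gamma\rceil^2,\qquad
\eta=\beta^{-3},\qquad m=G\beta^4,\qquad b=\frac\beta m.
$$
The scheduler raises a target level $\lambda_k=\varepsilon+(1-\tfrac32\varepsilon)k/K$ from $\varepsilon$ to $1-\varepsilon/2$. Prompts below this level receive exponentially large weights:
$$
v_k(p)=\left(\frac{1-bp}{1-b\lambda_k}\right)^m,\qquad w_k(p)=1+v_k(p).
$$
The corresponding potential is
$$
\psi_k(p)=\int_p^1w_k(x)\omega(x)\,dx,\qquad
\Phi_k(\theta)=\frac1M\sum_i\psi_k(p_i(\theta)).
$$
Its gradient satisfies
$$
-\nabla\Phi_k(\theta)=\frac1M\sum_iw_k(p_i(\theta))\,g_i(\theta).
\tag{3}
$$
Sampling prompts in proportion to $w_k$ therefore makes GRPO descend $\Phi_k$. Because of the constant term in $w_k$, a large enough sample from this same distribution covers the pool. Inspection then requires no change in the mean update.

Both $w_k$ and $\psi_k$ can be estimated without bias. A *visit* to a prompt generates $m+G$ responses, arranged in $\beta^4+1$ groups. Let $S$ count the successes among the first $m$ responses, and put
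$$
X=\widehat w_k(S):=1+(1-b)^S(1-b\lambda_k)^{-m}.
$$
Next draw $T$ uniformly from $[0,1]$. In a copy of the first $m+G-2$ rewards, change each zero to one independently with probability $T$. Let $S'$ and $R$ count the ones among the first $m$ and the last $G-2$ entries of the copy. With $r$ the final reward of the visit, put
$$
Z=(1-r)\,\widehat w_k(S')\,\widehat\omega(R).
$$
The learner always uses the original rewards.

**Proposition 2 (Visit statistics).** *A visit to a prompt with success probability $p$ satisfies $\mathbb EX=w_k(p)$, $\mathbb EZ=\psi_k(p)$, and $0\le Z\le\sqrt G\,X$. Moreover, $X\le1+e^{2\beta}$, and*
$$
\Pr\bigl(w_k(p)/1.2\le X\le1.2\,w_k(p)\bigr)\ge1-2e^{-\beta^2/100}.
$$

Appendix D proves both propositions.

## 4. TIDE Algorithm

For each prompt, TIDE stores a sampling weight $u_{i,k}$ and an anchor $a_{i,k}$. The anchor is a rough lower estimate of the ideal weight, taken from the prompt's latest visit.

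**Round-level allocation.** Round $k$ makes $N_k$ visits, to prompts $I_1,\ldots,I_{N_k}$ drawn independently from $Q_k(i)=u_{i,k}/\sum_ju_{j,k}$. An ordinary round has $N_k=K$. A *sweep* has $N_k=N_+:=\max\{K,\beta^3M\}$.

**Reward feedback.** For visit $t$, clip $X_t$ to $[a_{I_t,k},10a_{I_t,k}]$ and $Z_t$ to $[0,10\sqrt G\,a_{I_t,k}]$. Call the results $\bar X_t$ and $\bar Z_t$, and set
$$
u_{i,k+1}=a_{i,k}+\frac1{N_kQ_k(i)}\sum_{t:I_t=i}(\bar X_t-a_{i,k}),\qquad
\widehat\phi_k=\frac1{N_k}\sum_t\frac{\bar Z_t}{MQ_k(I_t)}.
\tag{4}
$$
A visited prompt receives the new anchor $\bar X_t/4$ from its last visit in the round. The other anchors are unchanged. Individual weights $u_{i,k+1}$ can be very noisy, but they reproduce the aggregate direction (3) accurately.

**Budget pacing.** After round $k$, let $j\le k$ be the latest sweep. The observed progress since then is $\Delta_k=\max_{j\le t\le k}\widehat\phi_t-\widehat\phi_k$. Round $k+1$ is a sweep exactly when
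$$
(k-j)\max\{\gamma,\Delta_k\}\ge1.
\tag{5}
$$

**Algorithm 1: TIDE**

1. Initialize $u_{i,0}=1$ and $a_{i,0}=1/4$. Declare round $0$ a sweep.
2. For $k=0,\ldots,K-1$:
   1. Draw $N_k$ prompts from $Q_k$ and visit them. Stop instead if this would exceed the budget.
   2. Apply (1) to all generated groups, with learning rate $\eta$.
   3. Compute (4) and refresh the anchors.
   4. Choose the size of the next round by (5).

## 5. Performance Guarantees

All statements concern the trajectory produced by the method's own updates.

**Achievable resources.**

**Theorem 1 (Every prompt is solved).** *On every admissible instance, run Algorithm 1 with constant capacity $C=(m+G)N_+$ and a suitable budget $B$, where*
$$
K=O(\beta^6\gamma^{-2}),\qquad
C=O\bigl(\beta^{10}(M+\gamma^{-2})\bigr),\qquad
B=O\bigl(\beta^{16}(M\gamma^{-1}+\gamma^{-4})\bigr).
$$
*The implied constants depend only on $G$. With probability at least $1-\delta$, the algorithm completes all $K$ rounds, makes $O(\beta^6/\gamma)$ sweeps, and satisfies*
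$$
p_i(\theta_k)\ge\lambda_k-\varepsilon/2\qquad\text{for all }i\text{ and all }k\le K.
$$
*In particular, $\min_ip_i(\theta_K)\ge1-\varepsilon$. The accuracy guarantee also holds if every round makes $N_+$ visits, with budget $KC$.*

Appendix B contains the proof.

**Necessary resources.** The converse applies to the weaker goal of raising average accuracy from $1/2$ to $2/3$.

**Theorem 2 (Matching lower bounds).** *There are a universal $c>0$ and a number $\gamma_0(\varepsilon)>0$ with the following property. Let $\gamma\le\gamma_0(\varepsilon)$. Suppose that, on every admissible instance, a method reaches some iterate with $J\ge2/3$ with probability at least $2/3$. Then*
$$
\text{(a) }K\ge\frac1{\gamma^2},\qquad
\text{(b) }B\ge\frac c{\gamma^4},\qquad
\text{(c) }B\ge\frac{cM}{\gamma\log B},\qquad
\text{(d) }\sum_kC_k\ge\frac{cM}{\gamma^2\log^2B}.
$$
*Parts (a)–(c) remain true if the method may multiply each group's contribution to (1) by a factor in $[0,1]$, chosen after observing the round.*

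Appendix C contains the proof. Now let $B^*(\kappa)$ be the least budget of a method with headroom at most $\kappa$ that reaches $J\ge1-\varepsilon$ with probability at least $2/3$ on every admissible instance.

**Corollary 1 (The value of pacing).** *For $M\ge2$, $\gamma\le\gamma_0(\varepsilon)$, and $1\le\kappa\le\infty$,*
$$
B^*(\kappa)=\widetilde\Theta\left(\frac M\gamma+\frac M{\kappa\gamma^2}+\frac1{\gamma^4}\right).
$$
*The best uniform schedule and the best preset schedule both need $\widetilde\Theta(M\gamma^{-2}+\gamma^{-4})$ responses.*

For the upper bounds, use Theorem 1 with budget $\max\{B,\lceil KC/\kappa\rceil\}$, or its uniform variant. For the lower bounds, use Theorem 2 with $\sum_kC_k\le\kappa B$. There we may assume $B\le3M\gamma^{-4}$, so that $\log B=O(\log(M/\gamma))$.

When $M\ge\gamma^{-3}$, pacing therefore saves a factor $\widetilde\Theta(\min\{\kappa,\sqrt K\})$ over every preset schedule. When $M\le\gamma^{-2}$, it saves at most logarithmic factors.

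**Logistic policies.** The instances behind Theorem 2 are nonconvex. If the goal is to solve every prompt, the gap from uniform spending already appears in a linear model.

**Proposition 3 (Uniform spending on logistic policies).** *Let $\gamma\le1/20$. Consider a method with constant learning rate and constant round size. Suppose it reaches $\min_ip_i\ge2/3$ with probability at least $2/3$ on every admissible two-response instance whose log-odds are linear in $\theta\in\mathbb R^3$. Then either $B\log^2B\ge cM/\gamma^2$ or $100B\ge e^{1/(32\gamma)}$.*

## 6. Mechanism Analysis

**When should a scheduler spend more?** It should do so after rapid progress. Elapsed rounds multiplied by the decrease in potential bound the squared distance traveled by the policy. Rule (5) thus detects when old estimates may have become unreliable. The total decrease is $\widetilde O(1)$, so by Cauchy–Schwarz the rule fires only $\widetilde O(\sqrt K)$ times.

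**Why do preset schedules fail?** A burst of progress can erase a prompt within polylogarithmically many rounds, at an unknown point of the horizon. A preset schedule must be able to inspect the pool at most such points. An adaptive schedule needs that capacity too, but rarely uses it.

**Can another control replace pacing?** A learner that can discard responses or pause its updates can imitate a large round. Theorem 2(d) does not apply to such a learner. Parts (b) and (c) do, so the extra freedom yields no better budget than pacing alone.

**How much headroom is useful?** The worst-case saving is at most $\widetilde O(\kappa)$, and it saturates by $\kappa\approx\sqrt K$. The CERO experiments use $KC/B=132/128$. Our bounds do not predict constant-factor gains at that setting. They show that polynomial gains require much more uneven spending.

## 7. Conclusion

We determined the minimax rollout budget of on-policy GRPO as a function of pool size, margin, and capacity headroom. On large pools, adaptive pacing is polynomially better than any spending plan fixed in advance, and rewards alone suffice to pace optimally.

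The results concern accuracy on the training pool under plain gradient steps. They do not cover Adam, replay, or generalization to unseen prompts. TIDE also needs to give one prompt several groups in a round, which the CERO experiments do not allow. Its dependence on $1/\varepsilon$ and on logarithms is polynomial with large, unoptimized exponents, and we make no empirical claim.

## Appendix A. Related Work

**Adaptive rollout allocation.** Li et al. (2025), Nguyen et al. (2026), and Kim et al. (2026) allocate responses across prompts using estimates of training value or variance. Panaganti et al. (2026) reweight difficulty groups, and Qin et al. (2026) revisit solved prompts to limit forgetting. Bansal et al. (2026) study batch size through gradient noise. The constraints $(K,C,B)$ and the comparison of adaptive, uniform, and preset spending come from Zong et al. (2026). To our knowledge, no earlier theorem separates these spending classes by the accuracy of the trained policy.

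**Learning from binary rewards.** He et al. (2026) show that fixed prompt sampling can permanently lose jointly solvable prompts. Theorem 1 shows that scheduling prevents this on admissible instances.

For linear autoregressive policies, Mousavi-Hosseini and Erdogdu (2026) obtain average error $\varepsilon$ from $\widetilde O((\alpha^{-1}+\varepsilon^{-1})/\gamma^2)$ reward queries. They use off-policy draws from a base model with success probability $\alpha$. Solving an entire pool through that bound requires $\varepsilon\asymp1/M$ and gives $\widetilde O(M/\gamma^2)$. Our bound is smaller for $M\gg\gamma^{-2}$, is on-policy, and allows nonlinear policies. Theirs covers unseen prompts and has better dependence on coverage and accuracy. Rajaraman et al. (2026) prove benefits of adaptive prompt selection by boosting an ensemble of learned models.

**Maximal loss and stochastic optimization.** Exponential weights on lagging examples go back to boosting (Freund and Schapire 1997); see also Shalev-Shwartz and Wexler (2016). Occasional full passes are familiar from variance reduction (Johnson and Zhang 2013). Our anchors use an observation of Carmon et al. (2021): exponential weights from a full pass remain valid within a small ball. Their convex algorithms can evaluate losses and control the iterate, whereas TIDE only chooses prompts and every observation causes an update.

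The proof of Theorem 2(b) adapts the construction of Drori and Shamir (2020), which traps noise in fresh coordinates. We place traps at all dyadic scales to handle adaptive round sizes.

## Appendix B. Proof of the Upper Bound

We analyze Algorithm 1 without its budget check and bound its spending at the end. The accuracy argument needs only $K\le N_k\le N_+$ in ordinary rounds, so it also covers the uniform variant.

Implied constants depend only on $G$. We take $c_G$, and hence $\beta$, large enough for each stated inequality. Write $\operatorname{avg}_i=M^{-1}\sum_i$ and
$$
w_{i,k}=w_k(p_i(\theta_k)),\quad W_k=\operatorname{avg}_iw_{i,k},\quad U_k=\operatorname{avg}_iu_{i,k},\quad\phi_k=\Phi_k(\theta_k),\quad\xi=\gamma/\beta.
$$

### B.1 Properties of the potential

Since $b\le1/2$,
$$
\beta\le-\frac{d}{dp}\log v_k(p)\le2\beta,\qquad 1\le\frac{v_{k+1}}{v_k}\le e^{2\beta/K}.
\tag{6}
$$
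Also $\|\nabla p_i\|=\|\mathbb E[(r-p_i)\nabla\log\pi]\|\le1/2$. Hence
$$
\bigl|\log w_k(p_i(\theta))-\log w_t(p_i(\theta'))\bigr|\le\beta\|\theta-\theta'\|+2\beta|k-t|/K.
\tag{7}
$$
Integrating (6), and using $v_k(1)\le1$ and $1\le\omega\le\sqrt G$, gives
$$
w_k\le2+2\beta\psi_k,\qquad\psi_k\le\sqrt G\,(1+v_k/\beta).
\tag{8}
$$

**Lemma 1.** *Suppose $\phi_k\le3\sqrt G$.*

*(a) We have $W_k\le2+6\sqrt G\beta$, and $p_i(\theta_k)\ge\lambda_k-\varepsilon/2$ for all $i$.*

*(b) If $\phi_k>2\sqrt G$, then $\|\nabla\Phi_k(\theta_k)\|\ge\gamma$.*

*(c) On the ball of radius $\eta$ around $\theta_k$, the gradient $\nabla\Phi_k$ is $O(\beta^2)$-Lipschitz, $\|\nabla\Phi_{k+1}-\nabla\Phi_k\|=O(\beta^2/K)$, and $\Phi_{k+1}-\Phi_k=O(\beta/K)$.*

*Proof.* (a) The bound on $W_k$ follows from (8). If $p_i<\lambda_k$, then (6) and the choice of $\beta$ give
$$
e^{\beta(\lambda_k-p_i)}\le v_k(p_i)\le MW_k\le e^{\beta\varepsilon/2}.
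$$

(b) By (8), $\operatorname{avg}_iv_k(p_i)>\beta$. Prompts with $p_i\ge\lambda_k$ contribute at most one to this average. By (a), the others have $p_i\in[\varepsilon/2,1-\varepsilon/2]$, and (2) applies at $\theta_k$. Taking the inner product of (3) with $\nu$ gives
$$
\|\nabla\Phi_k(\theta_k)\|\ge\gamma(\beta-1)\varepsilon/4\ge\gamma.
$$

(c) By (7), the average weight is $O(\beta)$ throughout the ball, so (8) gives $\Phi_k=O(1)$ there. Each $g_i$ is bounded by one and is $O(1)$-Lipschitz. The three claims now follow from (3) and (6). ∎

### B.2 Accuracy of one round

Call round $k$ *ready* if, for all $i$,
$$
\phi_k\le3\sqrt G,\qquad
\frac{w_{i,k}}8\le a_{i,k}\le\frac{w_{i,k}}2,\qquad
u_{i,k}\ge\frac{w_{i,k}}{12},\qquad
\frac12\le U_k\le7\sqrt G\beta.
$$
Initial coverage gives $w_{i,0}\in[1,2]$ and $\phi_0\le2\sqrt G$, so round $0$ is ready.

Call round $k$ *accurate* if the following hold.

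- **(A1)** $\|U_kh_k-\operatorname{avg}_iu_{i,k}g_i(\theta_k)\|\le\xi$.
- **(A2)** $\|\operatorname{avg}_i(u_{i,k+1}-w_{i,k})f_i\|\le\xi$, both for $f_i=1$ and for $f_i=g_i(\theta_k)$.
- **(A3)** $|\widehat\phi_k-\phi_k|\le\xi$.
- **(A4)** Every visit has $\bar X_t/w_{I_t,k}\in[1/1.2,1.2]$.
- **(A5)** If the round is a sweep, it visits every prompt.

**Lemma 2.** *Given any history in which round $k$ is ready, the round is accurate with probability at least $1-\delta/K$.*

*Proof.* On the high-probability event of Proposition 2, a visit to $x_i$ has $X\in[a_{i,k},10a_{i,k}]$, and neither clip is active. Thus (A4) fails with probability at most $2N_+e^{-\beta^2/100}$. For every prompt, clipping changes the means of $X$ and $Z$ by at most
$$
2\sqrt G(1+e^{2\beta})e^{-\beta^2/100}\le\xi/2.
$$

We use the Hilbert-space case of Pinelis (1994, Theorem 3.5). It states that the average of $N$ independent centered vectors, each of norm at most $L$, has norm at least $t$ with probability at most $2\exp(-Nt^2/(2L^2))$.

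The vector $U_kh_k$ averages $N_k$ independent vectors of norm at most $U_k$. By Proposition 1, their mean is $\operatorname{avg}_iu_{i,k}g_i(\theta_k)$. Next, (4) gives
$$
\operatorname{avg}_iu_{i,k+1}f_i=\operatorname{avg}_ia_{i,k}f_i+\frac1{N_k}\sum_t\frac{(\bar X_t-a_{I_t,k})f_{I_t}}{MQ_k(I_t)}.
$$
The mean of this expression is within $\xi/2$ of $\operatorname{avg}_iw_{i,k}f_i$. Likewise, the mean of $\widehat\phi_k$ is within $\xi/2$ of $\phi_k$.

Readiness gives $a_{i,k}/(MQ_k(i))=U_ka_{i,k}/u_{i,k}\le6U_k$, so all the summands have norm $O(\beta)$. Since $N_k\xi^2\ge\beta^4$, each of the four inequalities in (A1)–(A3) fails with probability at most $2e^{-\Omega(\beta^2)}$.

Finally, $Q_k(i)\ge1/(84\sqrt G\beta M)$. A sweep therefore misses some prompt with probability at most $Me^{-\Omega(\beta^2)}$. The total failure probability is $O(N_+)e^{-\Omega(\beta^2)}\le\delta/K$. ∎

### B.3 Descent with delayed weights

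Put $D_k=\|h_k\|^2\le1$ for $k\ge0$. To absorb the initialization error, put $D_{-1}=450$.

**Lemma 3.** *There is a deterministic $\zeta=O(\gamma^2\beta^{-5})$ such that, if rounds $0,\ldots,k$ are ready and accurate, then*
$$
\phi_{k+1}\le\phi_k-\frac\eta5D_k+\frac\eta{50}D_{k-1}+\zeta\,\mathbf 1\{\phi_k\le2\sqrt G\}.
\tag{9}
$$

*Proof.* Write $\nabla_k=\nabla\Phi_k(\theta_k)$ and $e_k=U_kh_k+\nabla_k$. For $k\ge1$, identity (3) gives
$$
\begin{aligned}
e_k={}&\bigl[U_kh_k-\operatorname{avg}_iu_{i,k}g_i(\theta_k)\bigr]
+\operatorname{avg}_iu_{i,k}\bigl[g_i(\theta_k)-g_i(\theta_{k-1})\bigr]\\
&+\operatorname{avg}_i(u_{i,k}-w_{i,k-1})g_i(\theta_{k-1})+\bigl[\nabla_k-\nabla_{k-1}\bigr].
\end{aligned}
$$
The first and third terms have norm at most $\xi$, by (A1) and (A2). The second is $O(\beta\eta)\|h_{k-1}\|$. By Lemma 1(c), the fourth is $O(\beta^2\eta)\|h_{k-1}\|+O(\beta^2/K)$. Therefore
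$$
\|e_k\|^2\le\bigl(3\xi+O(1/\beta)\|h_{k-1}\|\bigr)^2\le18\xi^2+D_{k-1}/50.
$$
The last bound also holds at $k=0$, because $\|e_0\|\le1+W_0\le3$.

Expanding $\|e_k\|^2$ and using the bounds on $U_k$,
$$
\langle\nabla_k,h_k\rangle=\frac{\|e_k\|^2-\|\nabla_k\|^2}{2U_k}-\frac{U_k}2D_k
\le\|e_k\|^2-\frac{\|\nabla_k\|^2}{14\sqrt G\beta}-\frac{D_k}4.
$$
Lemma 1(c) gives
$$
\phi_{k+1}\le\phi_k+\eta\langle\nabla_k,h_k\rangle+O(\beta^2\eta^2)D_k+O(\beta/K).
$$
Since $\beta^2\eta=1/\beta$, we obtain
$$
\phi_{k+1}\le\phi_k-\frac\eta5D_k+\frac\eta{50}D_{k-1}+\zeta-\frac{\|\nabla_k\|^2}{14\sqrt G\beta^4},
\qquad\zeta=18\eta\xi^2+O(\beta/K).
$$
If $\phi_k>2\sqrt G$, Lemma 1(b) shows that the last term outweighs $\zeta$. ∎

### B.4 The pacing rule keeps the anchors valid

**Lemma 4.** *Let $1\le k\le K$. If rounds $0,\ldots,k-1$ are ready and accurate, then round $k$ is ready.*

*Proof.* Sum (9) from the last index $t<k$ with $\phi_t\le2\sqrt G$. This gives $\phi_k\le2\sqrt G+9\eta+\zeta\le3\sqrt G$. By (A2), $|U_k-W_{k-1}|\le\xi$, which gives the bounds on $U_k$. By (4) and (7),
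$$
u_{i,k}\ge a_{i,k-1}\ge w_{i,k-1}/8\ge w_{i,k}/12.
$$

It remains to check the anchors. Let $j\le k-1$ be the latest sweep. Rule (5) ensures $k-j\le\lceil1/\gamma\rceil+1$. We claim that
$$
\eta\sum_{t=j}^{k-1}\|h_t\|\le4\eta+\sqrt{20\eta}.
\tag{10}
$$
This is immediate if $k-j\le2$. Otherwise put $n=k-2$. Round $n+1$ is not a sweep, so $(n-j)\max\{\gamma,\Delta_n\}<1$.

Let $j'$ be the first index with $j<j'<n$ and $\|h_{j'}\|\ge\|h_{j'-1}\|/2$. If there is none, put $j'=n$. The norms decay geometrically before $j'$, so $\sum_{t=j}^{j'-1}\|h_t\|\le2$.

If $j'<n$, sum (9) from $j'$ to $n-1$. Using $D_{j'-1}\le4D_{j'}$ and (A3),
$$
\frac\eta{10}\sum_{t=j'}^{n-1}D_t\le\phi_{j'}-\phi_n+(n-j)\zeta\le\Delta_n+2\xi+(n-j)\zeta.
$$
Cauchy–Schwarz now gives
$$
\Bigl(\eta\sum_{t=j'}^{n-1}\|h_t\|\Bigr)^2
\le10\eta(n-j)\bigl(\Delta_n+2\xi+(n-j)\zeta\bigr)
\le10\eta\Bigl(1+\frac2\beta+\frac\zeta{\gamma^2}\Bigr)\le20\eta.
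$$
Rounds $n$ and $n+1$ add at most $2\eta$ to the path length, which proves (10).

By (A5), each anchor was last refreshed in some round $t\in[j,k-1]$. By (A4), $a_{i,k}/w_{i,t}\in[1/4.8,\,0.3]$. Equations (7) and (10) give $|\log(w_{i,k}/w_{i,t})|=O(\beta^{-1/2})\le\log1.5$. Hence $a_{i,k}/w_{i,k}\in[1/8,1/2]$. ∎

By Lemmas 2 and 4, with probability at least $1-\delta$ all rounds are ready and accurate and $\phi_K\le3\sqrt G$. On this event, Lemma 1(a) gives the accuracy guarantee.

### B.5 Counting the sweeps

Work on the same event. Summing (9) gives $\eta\sum_kD_k=O(\phi_0+\eta+K\zeta)=O(\beta)$. By (9) again, the increases of $\phi_k$ total $O(\beta)$. Since $\phi_K\ge0$, its decreases also satisfy
$$
V:=\sum_k(\phi_k-\phi_{k+1})_+=O(\beta).
$$

Suppose (5) holds after round $k$, with latest sweep $j$. Put $V_{j,k}=\sum_{t=j}^{k-1}(\phi_t-\phi_{t+1})_+$. By (A3), $\Delta_k\le V_{j,k}+2\xi$, and so
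$$
1\le(k-j)(2\gamma+V_{j,k}).
$$
Thus either $k-j\ge1/(4\gamma)$ or $\sqrt{2(k-j)V_{j,k}}\ge1$. The intervals $[j,k]$ are disjoint for different sweeps. By Cauchy–Schwarz, the number of sweeps is at most
$$
1+4\gamma K+\sqrt{2KV}=O(\beta^6/\gamma).
$$
The algorithm therefore makes at most $K^2+O(\beta^9M/\gamma)$ visits, each costing $O(\beta^4)$ responses. This proves Theorem 1. ∎

## Appendix C. Proofs of the Lower Bounds

Assume $\gamma\le1/20$, and let $\sigma$ be the logistic function. Every instance below starts at $\theta_0=0$ and has $p_i=\sigma(\ell_i)$ with $\ell_i(0)=0$. If $\|\nabla\ell_i\|\le1$ and $\nabla\ell_i$ is 3-Lipschitz, then $\nabla p_i$ is 1-Lipschitz.

For a two-response prompt the score is $(r-p_i)\nabla\ell_i$. A group with $S$ successes among $G$ responses satisfies
$$
\sum_jA_j(r_j-p_i)=\sqrt{S(G-S)}=\tfrac12\sum_j|A_j|\le G/2.
\tag{11}
$$
Moreover, for every $G\ge2$,
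$$
\mathbb E\sqrt{S(G-S)}\ge\frac2G\,\mathbb E[S(G-S)]\ge Gp_i(1-p_i).
\tag{12}
$$
Write $\mu_k=n_k^{-1}\sum\sqrt{S(G-S)}\in[0,1/2]$, where the sum is over the groups of round $k$.

### C.1 Gradient noise: Theorem 2(a) and (b)

Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi'(z)=\operatorname{dist}(z,\{2^n:n\in\mathbb Z\})$ for $z\ge0$. It is nonnegative with a 1-Lipschitz derivative, so $(\varphi')^2\le2\varphi$. Since $\varphi(2^n)=4^n/12$, we also have $\varphi(z)\ge z^2/48$.

Take $d=5B^2$ and $\theta=(s,z_1,\ldots,z_d)$. All prompts have log-odds
$$
\ell=\gamma s-\tfrac12\bigl(\sqrt{1+P}-1\bigr),\qquad P=\sum_j\varphi(z_j).
$$
A response is a triple $(r,j,\varsigma)$. Its reward $r$ is Bernoulli with mean $\sigma(\ell)$. Independently, $j$ is uniform on $\{1,\ldots,d\}$, and the sign $\varsigma\in\{-1,1\}$ has conditional probability $\sigma(\varsigma z_j/2)$. The score is
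$$
(r-p)\nabla\ell+\tfrac12\varsigma\,\sigma(-\varsigma z_j/2)\,\nabla z_j.
$$
From $\|\nabla P\|^2\le2P$, we get that $\|\nabla\ell\|\le1/2$ and that $\nabla\ell$ is 1-Lipschitz. The $s$-direction satisfies (2), so the instance is admissible.

By (11), $s$ increases by $\gamma\eta_k\mu_k$ in round $k$. Thus $\ell\le\gamma^2K/2$. Success requires $\ell\ge\log2$, which proves (a).

With probability at least $0.9$, all responses have distinct indices $j$. Work on this event. For a response $t$ in round $k$, put $c_t=\eta_k|A_t|/n_k$. Its coordinate is zero before that round and is $\pm c_t/4$ immediately after it.

Later rounds apply maps $z\mapsto z-a\varphi'(z)$, with $a\in[0,1]$, to this coordinate. These maps are nondecreasing and fix every $\pm2^n$. The coordinate therefore stays in its dyadic interval and keeps magnitude at least $c_t/8$.

At any time, let $\Lambda=\sum_tc_t$ over the responses generated so far. Then $s=\gamma\Lambda/2$ by (11), and
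$$
P\ge\frac{\sum_tc_t^2}{3072}\ge\frac{\Lambda^2}{3072B},\qquad\text{so}\qquad
\ell\le\frac12+\frac\Lambda2\left(\gamma^2-\frac1{\sqrt{3072B}}\right).
$$
If $B\le\gamma^{-4}/3072$, then $\ell\le1/2<\log2$ at all times. This proves (b). Group multipliers in $[0,1]$ can be included in $\mu_k$ and $c_t$ without changing the argument. ∎

### C.2 A hidden prompt: Theorem 2(c)

Put $D=1/(8\gamma)$, $W=2\log(100B)+3$, and $\alpha=1/(4W)$. Choose $\tau$ uniformly from $[0,D/2]$ and, independently, a uniform prompt $i^*$. With $[x]_0^1=\min\{1,\max\{0,x\}\}$, define three functions that vanish at zero by
$$
f_0'(s)=2\gamma[1+D-s]_0^1,\qquad\rho'(z)=2\gamma[z-1]_0^1,\qquad\chi'(x)=\tfrac12[x]_0^1.
$$
The *steady* instance has $f=f_0$. The *burst* instance has $f(0)=0$ and
$$
f'(s)=f_0'(s)+\bigl(\min\{s-\tau,\ \alpha,\ \tau+W+\alpha-s\}\bigr)_+.
$$
In both instances $\theta=(s,z)$, and each prompt has two responses with log-odds
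$$
\ell_i(s,z)=f(s)+\rho(z)-\mathbf 1\{i=i^*\}\,\chi(s-z-\tau).
$$
The burst term integrates to $\alpha W=1/4$, so $f\le1/2+\gamma<\log2$ in both cases. Consequently, **$J<2/3$ as long as $z=0$.**

*Admissibility.* We have $\|\nabla\ell_i\|\le4\gamma+\alpha+1/\sqrt2\le1$, and $\nabla\ell_i$ is 3-Lipschitz. Along $\nu=(1,1)/\sqrt2$, every $\ell_i$ has derivative $(f'(s)+\rho'(z))/\sqrt2$. This is at least $\gamma$ if $s\le D$ or $z\ge2$. In the remaining region, $\ell_{i^*}\le1-(D/2-3)/2$. For $\gamma\le\gamma_0(\varepsilon)$ this forces $p_{i^*}<\varepsilon/2$, so (2) is not required there.

Define the *reference run* by running the method with the $\chi$ term deleted. This run is independent of $i^*$, keeps $z=0$, and has nondecreasing $s_k$. Call an executed round a *window round* if $\tau<s_k\le\tau+W$. Let $n_{\rm win}$ be the number of responses in the reference run's window rounds.

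**Lemma 5.** *For every event $E$ determined by $\tau$ and the reference run,*
$$
\Pr(\text{success})\le0.01+\Pr(E^c)+\frac{\mathbb E[n_{\rm win}\mathbf 1_E]}M.
$$

*Proof.* Since $i^*$ is uniform and independent of the reference run, the last two terms bound the probability that this run samples $i^*$ in a window round. Suppose that it does not.

At $z=0$ and $s\le\tau$, prompt $i^*$ has the same probabilities and scores as the others. The true run can therefore be coupled to agree with the reference run until $s_k>\tau+W$.

From then on, groups on $i^*$ have zero advantages until one of its responses is correct. Until that happens, $z$ stays zero, $s$ does not decrease, and
$$
p_{i^*}\le e^{1-(W-1)/2}=\frac1{100B}.
$$
A correct response occurs with probability at most $0.01$. Without one, $z=0$ throughout and the method fails. ∎

For the steady instance, the reference run is also independent of $\tau$. Each round is then a window round with conditional probability at most $W/(D/2)=16\gamma W$. Taking $E$ to be the sure event gives
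$$
\frac23\le0.01+\frac{16\gamma WB}M,
$$
which proves (c). Group multipliers in $[0,1]$ do not affect this argument. ∎

### C.3 A burst at an unknown time: Theorem 2(d)

Consider the reference run of the burst instance. We first show that it crosses the window quickly.

Put $x_k=s_k-\tau$. In a window round, $f'(s_k)\ge\min\{x_k+2\gamma,\alpha\}$. Indeed, if $s_k\le D$, then $f'(s_k)=2\gamma+\min\{x_k,\alpha\}$. Otherwise $x_k>D/2\ge\alpha$, and $f'(s_k)\ge\alpha$. Hence
$$
x_{k+1}-x_k\ge\eta_k\mu_k\min\{x_k+2\gamma,\alpha\}.
$$
It follows that $\Gamma(x)=\log(x+2\gamma)+x/\alpha$ increases by at least $\eta_k\mu_k/2$ in every window round. Its total increase over $[0,W]$ is
$$
L=\log\bigl(1+W/(2\gamma)\bigr)+4W^2.
$$
Allowing for the last window round, $\sum_{\rm win}\eta_k\mu_k\le2L+1$.

All success probabilities in the reference run lie in $[1/2,2/3]$. By (12), $\mu_k$ has mean at least $2/9$ given the past and the choice of groups. Therefore $\mathbb E\sum_{\rm win}\eta_k\le\frac92(2L+1)$. By Markov's inequality, the event
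$$
E=\Bigl\{\sum_{\rm win}\eta_k\le T\Bigr\},\qquad T=45(2L+1),
$$
has probability at least $0.9$.

We next show that the time of the crossing is spread out. Call $k$ the *entry round* if $s_k\le\tau<s_{k+1}$. Through that round, the run can be coupled with the steady reference run. The latter is independent of $\tau$ and has increments at most $\gamma\eta_k$. Thus
$$
\Pr(k\text{ is the entry round})\le\frac{\gamma\eta_k}{D/2}=16\gamma^2\eta_k.
$$

If $j$ is a window round and $E$ holds, the entry round belongs to the deterministic set
$$
\Bigl\{k<j:\ \sum_{t=k+1}^j\eta_t\le T\Bigr\}.
$$
The learning rates over this set sum to at most $T+1$. Since $n_j\le C_j$,
$$
\mathbb E[n_{\rm win}\mathbf 1_E]\le16\gamma^2(T+1)\sum_jC_j.
$$
Lemma 5 now gives $\sum_jC_j\ge M/(32\gamma^2(T+1))$. By (b), $\log(1/\gamma)=O(\log B)$, so $T=O(\log^2B)$. This proves (d). ∎

### C.4 Logistic policies: Proposition 3

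Let the learning rate be $\eta$ and the round size be $n$. Put $W=4\log(100B)$ and $\alpha=1/(4W)$. If $\alpha<2\gamma$, the second alternative of the proposition holds.

Otherwise take $\theta=(s,z,t)$, and choose $i^*$ uniformly from the first $M-1$ prompts. Set
$$
\ell_M=2\gamma t,\qquad\ell_i=\alpha s+\mathbf 1\{i=i^*\}\frac{z-s}2\quad(i<M).
$$
The direction $(1,1,1)/\sqrt3$ satisfies (2), so the instance is admissible. By (11), each round raises $\ell_M$ by at most $2\gamma^2\eta$. Success therefore requires
$$
B\ge\frac n\eta\cdot\frac{\log2}{2\gamma^2}.
\tag{13}
$$

Define the reference run by deleting the indicator term. While $s\le W$, the first $M-1$ prompts have success probability in $[1/2,2/3]$. By (12), a round with $n'$ responses to them raises $s$ by at least $2\eta\alpha n'/(9n)$ in conditional expectation. The total increase over rounds that start with $s\le W$ is at most $W+1$. The expected number of such responses is therefore at most $18W(W+1)n/\eta$.

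The true run agrees with the reference run until $i^*$ is first sampled. If this happens only after $s>W$, then $p_{i^*}\le e^{-W/4}=1/(100B)$ until its first correct response. Without a correct response, $z=0$ and $p_{i^*}\le1/2$ throughout. As in Lemma 5,
$$
\frac23\le0.01+\frac{18W(W+1)\,n}{\eta(M-1)}.
$$
Combining this with (13) gives $B\log^2B\ge cM/\gamma^2$. ∎

## Appendix D. Proofs of the Estimation Propositions

*Proof of Proposition 1.* The norm bound follows from $\sum_j|A_j|=2\sqrt{S(G-S)}\le G$. If $p_i\in\{0,1\}$, both the update and $\nabla p_i$ vanish. Otherwise, conditional on the rewards, a correct response has mean score $\nabla p_i/p_i$ and an incorrect one has mean score $-\nabla p_i/(1-p_i)$. The conditional mean of the group vector is therefore
$$
\frac{\sqrt{S(G-S)}}G\cdot\frac{\nabla p_i}{p_i(1-p_i)}.
$$
Average over $S$, using $\binom Gs\frac{\sqrt{s(G-s)}}G=\binom{G-2}{s-1}\widehat\omega(s-1)$ for $1\le s\le G-1$. ∎

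*Proof of Proposition 2.* The binomial generating function gives $\mathbb E(1-b)^S=(1-bp)^m$, so $\mathbb EX=w_k(p)$.

Given $T$, the entries of the modified copy are independent Bernoulli variables with mean $p_T=p+T(1-p)$, and they are independent of $r$. Hence $\mathbb E[Z\mid T]=(1-p)w_k(p_T)\omega(p_T)$. Integrating over $T$ gives $\psi_k(p)$. Since $S'\ge S$, we have $Z\le\sqrt G\,X$. Also $(1-b\lambda_k)^{-m}\le e^{2\beta}$, which bounds $X$.

Finally, $-x-x^2\le\log(1-x)\le-x$ for $0\le x\le1/2$, so
$$
\left|\log\frac{X-1}{v_k(p)}\right|\le2b|S-mp|+mb^2.
$$
If $|S-mp|\le m/(20\beta)$, the right side is at most $0.1+1/(G\beta^2)\le\log1.2$. By Hoeffding's inequality, this condition fails with probability at most $2e^{-m/(200\beta^2)}\le2e^{-\beta^2/100}$. ∎
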